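# Depth separation in Korobov spaces at fixed relative $L^2$ accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximation on $[0,1]^d$, with the $L^2$ error measured relative to the radius of the function class. For the unit balls of the Korobov spaces $X^{2,p}$ with zero boundary values, $2\le p\le\infty$, we prove that networks with one hidden layer need a number of units exponential in $d$ to reach any fixed accuracy $\epsilon<1$, whatever their weights and activation function. Polynomially many ReLU units in two hidden layers suffice. For tensor powers of a Hilbert space embedded in $H^1(0,1)$, this separation occurs exactly when the largest singular value of the embedding into $L^2$ is simple and its singular function is not an exponential. For anchored Sobolev spaces with weights $j^{-\alpha}$, one hidden layer fails to reach polynomial size when $\alpha<1/2$ and reaches it when $\alpha>1/2$. For $X^{2,\infty}$ in the maximum norm, there is no separation of this kind.

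## 1. Introduction

A *shallow* network computes a function

$$g(x)=c_0+\sum_{i=1}^n c_i\,\sigma(w_i\cdot x+b_i),\qquad x\in[0,1]^d,$$

where $\sigma$ is the activation function. A *deep* network feeds the outputs of such units into further hidden layers. The *size* is the number of hidden units, and ReLU networks use $\sigma(t)=\max(0,t)$. A basic problem is to identify the function spaces on which depth removes an exponential dependence on $d$.

Montanelli and Du [12] raised this problem for a classical smoothness class, the Korobov space of functions with bounded mixed derivatives of order two. Using sparse grids [5], they built deep ReLU networks of uniform accuracy $\epsilon$ and size $O(\epsilon^{-1/2}|\log\epsilon|^{3(d-1)/2+1})$, with a constant depending on $d$. They asked for a lower bound showing that shallow networks remain subject to the curse of dimensionality on this space.

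Later work improved the upper bounds, for two hidden layers [3] and for deeper networks [19, 20]. It also showed that the desired lower bound cannot have the form $\epsilon^{-cd}$: shallow ReLU networks converge at least as fast as $n^{-2/5}$, up to a logarithm, in every fixed dimension [11]. What remains is the curse of dimensionality as defined in information-based complexity [14], namely exponential growth in $d$ at fixed accuracy. The Korobov unit ball shrinks exponentially with $d$, so the accuracy has to be measured relative to its radius. This is the *normalized error criterion* of [14], and we use it throughout.

In this regime we answer the question affirmatively for the $L^2$ norm. Let $R$ be the $L^2$ radius of the unit ball of $X^{2,p}$, $2\le p\le\infty$. We show that **every** $f$ in the ball and **every** shallow network $g$ of size $n$ satisfy

$$\|f-g\|^2\ \ge\ \|f\|^2-n(d+1)\,\theta^d R^2, \tag{1.1}$$

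where $\theta<1$ depends only on $p$, and $\theta=29/32$ for $p=2$. The weights are unrestricted, and each unit may have its own locally bounded Borel activation function. Thus, on the scale of $R$, shallow networks of subexponential size do essentially no better than the zero function on any member of the ball. Two hidden layers reach any fixed relative accuracy with size polynomial in $d$.

We then determine which tensor product spaces behave in this way. Let $H$ be a Hilbert space continuously embedded in $H^1(0,1)$. Let $s_1\ge s_2\ge\cdots$ be the singular values of its embedding into $L^2$, and let $u$ be the first singular function. The answer depends only on whether $s_2<s_1$ and whether $u$ is a multiple of some $e^{zx}$. Table 1 lists the results.

**Table 1.** *Size of ReLU networks needed for fixed relative accuracy $\epsilon\in(0,1)$, with $Q=(2d)^{C\log(2/\epsilon)}$. The lower bounds in rows 1, 5 and 6 hold for arbitrary activation functions. Row 3 assumes $\epsilon\le1/4$ and holds at every depth.*

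| | Unit ball of | Norm | One hidden layer | Two hidden layers |
|---|---|---|---|---|
| 1 | $X^{2,p}$, $2\le p\le\infty$ | $L^2$ | $e^{\Theta(d)}$ | $\le Q$ |
| 2 | $X^{2,\infty}$ | $L^\infty$ | $\le Q$ | $\le Q$ |
| 3 | $H^{\otimes d}$, $s_2=s_1$ | $L^2$ | $e^{\Omega(d)}$ | $e^{\Omega(d)}$ |
| 4 | $H^{\otimes d}$, $s_2<s_1$, $u$ an exponential | $L^2$ | polynomial in $d$ | $\le Q$ |
| 5 | $H^{\otimes d}$, $s_2<s_1$, $u$ not an exponential | $L^2$ | $e^{\Omega(d)}$ | $\le Q$ |
| 6 | anchored Sobolev, weights $j^{-\alpha}$, $0<\alpha<\frac12$ | $L^2$ | $e^{\Omega(d^{1-2\alpha})}$ | $\le(2d/\epsilon)^C$ |
| 7 | anchored Sobolev, weights $j^{-\alpha}$, $\alpha>\frac12$ | $L^2$ | $\le(2/\epsilon)^C$ | $\le(2/\epsilon)^C$ |

Exponential separations between one and two hidden layers are known for particular target functions. Those of [8, 18] allow arbitrary weights but use heavy-tailed distributions, while those of [4, 6, 15] restrict the magnitude of the weights or of the individual units.

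The closest work is the recent preprint [7], which gives a separation with unrestricted weights under product distributions, including the uniform distribution on the cube. It integrates a ridge function against derivatives of a test function to obtain a matrix of rank one, and applies this test to subsets of blocks of variables. Both ideas appear in Section 3.1, and we claim neither them nor the existence of a hard function on the cube as new. Rank arguments of this type go back to the method of partial derivatives [13].

Our version of the test gives a quantitative bound for every product of non-exponential factors of bounded variation, and it passes from one target to a whole smoothness class. To our knowledge, (1.1) and the classification are new. The upper bounds for two hidden layers combine the logarithm–exponential construction of [3] with the eigenvalue count of [9].

Section 2 introduces the spaces, Section 3 contains the theorems, and Section 4 discusses their scope.

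## 2. Korobov spaces and tensor products

All functions are real, $\Omega=[0,1]^d$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. We write $\bigotimes u_j$ for $\prod_j u_j(x_j)$. Constants $C,c>0$ may depend on the univariate data ($p$, $H$, $\alpha$, $V$), but not on $d$, $n$ or $\epsilon$ unless we say so.

### 2.1. Networks and ridge functions

For $n,\ell\ge1$, let $\mathcal R_{n,\ell}$ be the set of $g\in L^2(\Omega)$ of the form

$$g(x)=\sum_{i=1}^n g_i(A_ix),$$

where the $A_i$ are real $\ell\times d$ matrices, the $g_i$ are Borel, and each term is integrable on $\Omega$. Shallow networks of size $n$ belong to $\mathcal R_{n,1}$. If we freeze some variables of $g\in\mathcal R_{n,\ell}$, then for almost every choice of their values we get a function of the same kind in the others. We set

$$\nu=n\binom{d+\ell}{\ell},$$

which increases with $d$ and equals $n(d+1)$ for $\ell=1$.

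A class $F$ of radius $R=\sup_{f\in F}\|f\|$ is approximated *to relative accuracy* $\epsilon$ if every $f\in F$ is within $\epsilon R$ of an approximant. We write $N_L(\epsilon,F)$ for the least size with which ReLU networks with $L$ hidden layers achieve this.

A continuous piecewise linear function with $K$ pieces on an interval is a shallow ReLU network of size $K$. Piecewise linear interpolation therefore gives two facts, for $\Lambda\ge1$ and $0<\delta<1$.

**(I1)** A linear combination of at most $\Lambda$ functions $\cos(\omega\cdot x+b)$, with coefficients and $|\omega|_1$ bounded by $\Lambda$, is uniformly within $\delta$ of a shallow ReLU network of size $(2\Lambda/\delta)^C$.

**(I2)** The interpolant of $e^t$ on a grid of spacing at most $\delta$ has pointwise relative error at most $e^\delta-1$.

We also recall that a product of $m$ sines or cosines is the average of $2^m$ cosines of affine forms.

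### 2.2. Tensor product spaces

Let $H\neq\{0\}$ be a Hilbert space continuously embedded in $H^1(0,1)$. Its embedding into $L^2(0,1)$ has singular values $s_1\ge s_2\ge\cdots$ and $L^2$-orthonormal singular functions $e_k$, with $\|e_k\|_H=1/s_k$. If $H$ is finite-dimensional, the sequence is continued by zeros. Put $\mu_k=s_k/s_1$ and $u=e_1$. The embedding into $H^1$ gives

$$\mu_k\le C/k,\qquad \|e_k'\|\le C/\mu_k. \tag{2.1}$$

Given such spaces $H_1,\dots,H_d$, write $e_{\mathbf k}=\bigotimes e_{j,k_j}$ and $\mu_{\mathbf k}=\prod\mu_{j,k_j}$. The unit ball of $H_1\otimes\cdots\otimes H_d$, rescaled to have radius one, is

$$B_d=\Big\{\sum_{\mathbf k}c_{\mathbf k}\mu_{\mathbf k}e_{\mathbf k}:\ \sum_{\mathbf k}c_{\mathbf k}^2\le1\Big\}.$$

It contains $\bigotimes u_j$. Let $S_j=\sum_k\mu_{j,k}^2\langle\cdot,e_{j,k}\rangle e_{j,k}$ and $S=\bigotimes S_j$. Then

$$\sup_{f\in B_d}\langle f,g\rangle^2=\langle Sg,g\rangle. \tag{2.2}$$

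In particular, if $\Pi$ is an orthogonal projection and $\langle Sg,g\rangle\le\epsilon^2\|g\|^2$ on its kernel, then $\|f-\Pi f\|\le\epsilon$ for all $f\in B_d$.

The number of significant terms is $D(\epsilon)=\#\{\mathbf k:\mu_{\mathbf k}\ge\epsilon\}$. For every $\tau>0$,

$$D(\epsilon)\le\epsilon^{-\tau}\prod_{j=1}^d\Big(1+\sum_{k\ge2}\mu_{j,k}^\tau\Big). \tag{2.3}$$

Suppose that all $H_j$ equal $H$ and $\mu_2<1$. Let $\mu=\max(\mu_2,1/2)$ and $\tau=2+\log d/\log(1/\mu)$. By (2.1), the sum in (2.3) is at most $C\mu^{\tau-2}=C/d$. Hence, as in [9],

$$D(\epsilon)\le(2d)^{C\log(2/\epsilon)},\qquad 0<\epsilon<1. \tag{2.4}$$

### 2.3. Korobov spaces

For $2\le p\le\infty$, the space $X^{2,p}$ consists of the functions that vanish on $\partial\Omega$ and have $D^{\mathbf k}f\in L^p$ whenever $|\mathbf k|_\infty\le2$. Its unit ball is

$$K_{d,p}=\{f\in X^{2,p}:\ \|\partial_1^2\cdots\partial_d^2f\|_p\le1\}.$$

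Let $G$ be the integral operator with kernel $G(x,y)=\min(x,y)(1-\max(x,y))$, which inverts $-d^2/dx^2$ under zero boundary conditions. Then $K_{d,p}=\{G^{\otimes d}h:\|h\|_p\le1\}$.

For $p=2$ this is a tensor product ball, with $e_k=\sqrt2\sin(\pi kx)$ and $s_k=(\pi k)^{-2}$. For other $p$, a change of density encloses it in a tensor product ball of the same radius.

**Proposition 1.** *For each $2\le p\le\infty$ there is a space $H$ as in Section 2.2, with $s_2<s_1$ and $u(0)=0$, such that for all $d$*

$$s_1^d\,u^{\otimes d}\in K_{d,p}\subset s_1^d\,B_d.$$

*Proof.* Let $r=\max\{\|Gh\|:\|h\|_p\le1\}$. Since $G$ is compact with nonnegative kernel, there is a maximizer $h_0\ge0$. For $p=\infty$ we take $h_0=1$. Put $v=Gh_0/r$, which is positive on $(0,1)$.

We have $\langle Gv,h\rangle\le r\|h\|_p$, with equality at $h_0$. For $p<\infty$, the equality case of Hölder's inequality gives $Gv=rh_0^{p-1}$. So $h_0$ is bounded and positive on $(0,1)$ for every $p$.

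Define $w=Gv/(rh_0)$. For $p<\infty$ we have $w=h_0^{p-2}$, and for $p=\infty$ we have $\int w=1$. In both cases $\|w\|_{p/(p-2)}=1$, where the exponent is read as $\infty$ for $p=2$ and as $1$ for $p=\infty$. Since $Gv$ is concave and positive, $w(y)\ge c\,y(1-y)$.

Let $H=\{Gh:h\in L^2(w)\}$, with norm $\|h\|_{L^2(w)}$. From $\int_0^1|\partial_xG(x,y)|^2dx=y(1-y)$ and the Cauchy–Schwarz inequality, $H$ embeds continuously in $H_0^1(0,1)$.

The numbers $s_k^2$ are the eigenvalues of $Gw^{-1}G$, a compact symmetric operator with positive kernel. By Jentzsch's theorem, its largest eigenvalue is simple and has a positive eigenfunction. As $v>0$ and $Gw^{-1}Gv=rGh_0=r^2v$, we get $s_1=r>s_2$ and $u=v$.

Finally, Hölder's inequality gives $\|h\|_{L^2(w^{\otimes d})}\le\|h\|_p$ on $\Omega$, which proves the inclusion. Also $r^du^{\otimes d}=G^{\otimes d}h_0^{\otimes d}\in K_{d,p}$. ∎

## 3. Error bounds for shallow and deep networks

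We first bound the correlation of a shallow network with a product function, and then with a whole ball. We next treat deep networks, and finally combine the estimates.

### 3.1. Correlation with product functions

The idea is to write the correlation as the trace of a matrix with small rank and exponentially small Frobenius norm.

**Proposition 2.** *For $1\le j\le d$, let $a_j,\phi_j\in H_0^1(0,1)$, $\lambda_j>0$ and $\beta_j\ge0$ satisfy*

$$\langle h,a_j\rangle^2+\langle h,\phi_j'\rangle^2+\lambda_j^2\langle h,a_j'\rangle^2+\lambda_j^{-2}\langle h,\phi_j\rangle^2\le\beta_j\|h\|^2 \tag{3.1}$$

*for all $h\in L^2(0,1)$. Then every $g\in\mathcal R_{n,\ell}$ satisfies*

$$\Big\langle g,\bigotimes(a_j+\phi_j')\Big\rangle^2\le\nu\,\|g\|^2\prod_j\beta_j.$$

*Proof.* For $I,J\subset\{1,\dots,d\}$ put

$$\psi_J=\prod_{j\in J}\phi_j(x_j)\prod_{j\notin J}a_j(x_j),\qquad \partial_I=\prod_{j\in I}\partial_j,\qquad \lambda_I=\prod_{j\in I}\lambda_j.$$

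Define a block diagonal matrix $M$ by $M_{I,J}=\lambda_I\lambda_J^{-1}\langle g,\partial_I\psi_J\rangle$ if $|I|=|J|$, and $M_{I,J}=0$ otherwise.

*Trace.* Expanding the product gives $\sum_J\partial_J\psi_J=\bigotimes(a_j+\phi_j')$. So the correlation to be estimated is $\operatorname{tr}M$.

*Frobenius norm.* The $j$th factor of $\lambda_I\lambda_J^{-1}\partial_I\psi_J$ is $a_j$, $\phi_j'$, $\lambda_ja_j'$ or $\phi_j/\lambda_j$, according as $j$ lies in neither set, in both, in $I$ only, or in $J$ only. By (3.1), these four functions define an operator $E_j:L^2(0,1)\to\mathbb R^4$ of norm at most $\beta_j^{1/2}$. The entries in the diagonal blocks of $M$ are distinct coordinates of $(\bigotimes E_j)g$. Hence $\|M\|_F^2\le\|g\|^2\prod\beta_j$.

*Rank.* The entries of $M$ depend continuously on $a_j,\phi_j\in H_0^1$, and rank is lower semicontinuous. We may thus assume that $a_j,\phi_j\in C_c^\infty(0,1)$.

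Let $P(\xi)=\sum_{|I|=k}c_I\prod_{j\in I}\xi_j$ vanish on the row space of $A_i$. Then $P$ lies in the ideal generated by the linear forms $v\cdot\xi$ with $v\in\ker A_i$. So $P(\partial)\psi_J$ is a sum of derivatives $v\cdot\nabla\chi$, with $v\in\ker A_i$ and $\chi$ smooth and compactly supported in the open cube. Since $g_i(A_ix)$ is constant in the direction $v$, it follows that

$$\int_\Omega g_i(A_ix)\,P(\partial)\psi_J\,dx=0.$$

Vanishing on all $n$ row spaces imposes at most $n\binom{\ell+k-1}{k}$ linear conditions on $(c_I)$. When these hold, $(c_I/\lambda_I)$ is in the left kernel of the block $|I|=|J|=k$. Therefore

$$\operatorname{rank}M\le n\sum_{k=0}^d\binom{\ell+k-1}{k}=\nu.$$

The result follows from $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\,\|M\|_F^2$. ∎

For the sine the choice can be made explicit. Take

$$a=\tfrac{\sqrt2}{10}(9\sin\pi x+3\sin3\pi x),\qquad \phi=\tfrac{\sqrt2}{10\pi}(\cos3\pi x-\cos\pi x),\qquad \lambda=\tfrac1{3\pi}.$$

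Both functions vanish at $0$ and $1$, and $a+\phi'=\sqrt2\sin\pi x$. The functions $a,\ \phi',\ \lambda a',\ \phi/\lambda$ are mutually orthogonal, with squared norms $0.9,\ 0.1,\ 0.18,\ 0.18$. So (3.1) holds with $\beta=9/10$, and

$$\Big\langle g,\prod_j\sqrt2\sin\pi x_j\Big\rangle^2\le\nu\,(9/10)^d\,\|g\|^2,\qquad g\in\mathcal R_{n,\ell}. \tag{3.2}$$

For a general factor $u$ with $\|u\|=1$, define

$$\rho(u)=\max\{\langle u,\psi'\rangle:\ \psi\in H_0^1(0,1),\ \|\psi'\|\le1,\ \langle u,\psi\rangle=0\}\in[0,1].$$

We have $\rho(u)=0$ exactly when $\psi\mapsto\langle u,\psi'\rangle$ is a multiple of $\psi\mapsto\langle u,\psi\rangle$. This means that $u'=zu$ for some real $z$. So $\rho(u)=0$ if and only if $u$ is an *exponential*, that is, a multiple of $e^{zx}$. Constants are included.

**Proposition 3.** *Let $\|u_j\|=1$ and $\|u_j\|_\infty+\operatorname{Var}(u_j)\le V$, where $\operatorname{Var}$ is the total variation. There is $c=c(V)\in(0,1)$ such that every $g\in\mathcal R_{n,\ell}$ satisfies*

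$$\Big\langle g,\bigotimes u_j\Big\rangle^2\le\nu\,\|g\|^2\prod_j\big(1-c\rho(u_j)^2\big).$$

*Proof.* Fix one factor $u$, with $\rho=\rho(u)$. We construct $a,\phi,\lambda,\beta$ satisfying (3.1) such that $v=a+\phi'$ obeys

$$\|u-v/2\|+\sqrt\beta/2\le1-c\rho^2. \tag{3.3}$$

If $\rho=0$, take $a=\phi=0$ and $\beta=0$. Otherwise let $\psi$ attain $\rho$. For a small $\kappa=\kappa(V)\in(0,1/2)$, put

$$t=\kappa^3\rho,\qquad \delta=\kappa^4\rho^2,\qquad \lambda^2=\kappa^5\rho^2,\qquad \phi=t\psi.$$

In the rest of the proof, $C$ depends only on $V$, and not on $\kappa$.

Let $a$ be the convolution of $u\mathbf 1_{[2\delta,1-2\delta]}$ with a standard mollifier of radius $\delta$. Then $a\in C_c^\infty(0,1)$, and

$$\|a\|_\infty+\|a'\|_1\le C,\qquad \|a'\|_\infty\le C/\delta,\qquad \|u-a\|_1\le C\delta.$$

Consequently

$$\|u-a\|^2\le C\delta,\quad |\langle u,u-a\rangle|\le C\delta,\quad \|a'\|^2\le C/\delta,\quad |\langle u,a'\rangle|\le C.$$

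Write a unit vector as $h=\xi u+h_\perp$ with $h_\perp\perp u$. Put $\eta=\|h_\perp\|$, so that $\xi^2+\eta^2=1$. Using $\langle u,\psi\rangle=0$ and $\|\psi\|\le1$, we find

$$\begin{aligned}
\langle h,a\rangle^2&\le\big(|\xi|(1+C\delta)+C\eta\sqrt\delta\big)^2\le\xi^2+\eta^2/2+C\delta,\\
\langle h,\phi'\rangle^2&\le t^2\le\delta,\\
\lambda^2\langle h,a'\rangle^2&\le C\lambda^2+C\eta^2\lambda^2/\delta\le C\delta+C\kappa\eta^2,\\
\lambda^{-2}\langle h,\phi\rangle^2&\le\eta^2t^2/\lambda^2=\kappa\eta^2.
\end{aligned}$$

For small $\kappa$, (3.1) therefore holds with $\beta=1+C\delta$.

Next, $\langle u,v-u\rangle\ge t\rho-C\delta$ and $\|v-u\|^2\le C\delta$. So

$$4\|u-v/2\|^2=\|u-(v-u)\|^2\le1-2t\rho+C\delta.$$

The left side of (3.3) is thus at most $1-t\rho/2+C\delta=1-(\kappa^3/2-C\kappa^4)\rho^2$. This proves (3.3) with $c=\kappa^3/4$ when $\kappa$ is small.

Now write $u_j=r_j+v_j/2$ and expand $\bigotimes u_j$. In the term with factors $r_j$ for $j\in J$, freeze the variables in $J$, apply Proposition 2 in the others, and use Cauchy–Schwarz in the frozen variables. Summing over $J$ gives

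$$\Big|\Big\langle g,\bigotimes u_j\Big\rangle\Big|\le\sqrt\nu\,\|g\|\sum_J\prod_{j\in J}\|r_j\|\prod_{j\notin J}\frac{\sqrt{\beta_j}}2=\sqrt\nu\,\|g\|\prod_j\Big(\|r_j\|+\frac{\sqrt{\beta_j}}2\Big).$$

We conclude by (3.3). ∎

### 3.2. From products to balls

**Proposition 4.** *Let $u_j$ be the first singular function of $H_j$, and let $\theta_j\in[0,1]$. Suppose that for every set $J$ of variables, and every $g\in\mathcal R_{n,\ell}$ in those variables,*

$$\Big\langle g,\bigotimes_{j\in J}u_j\Big\rangle^2\le\nu\,\|g\|^2\prod_{j\in J}\theta_j.$$

*Then all $f\in B_d$ and $g\in\mathcal R_{n,\ell}$ satisfy*

$$\|f-g\|^2\ge\|f\|^2-\nu\prod_j\big(1-(1-\mu_{j,2}^2)(1-\theta_j)\big).$$

*Proof.* Let $P_j$ be the orthogonal projection onto $u_j$ in the $j$th variable, and let $q_j=\mu_{j,2}^2$. Then $0\le S_j\le(1-q_j)P_j+q_j\mathrm{Id}$. Taking tensor products and expanding,

$$\langle Sg,g\rangle\le\sum_J\prod_{j\in J}(1-q_j)\prod_{j\notin J}q_j\ \Big\|\prod_{j\in J}P_j\,g\Big\|^2.$$

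Freezing the variables outside $J$ bounds the last squared norm by $\nu\|g\|^2\prod_{j\in J}\theta_j$. Hence $\langle Sg,g\rangle\le b^2\|g\|^2$, with $b^2=\nu\prod_j(q_j+(1-q_j)\theta_j)$. By (2.2),

$$\|f-g\|^2\ge\|f\|^2-2b\|g\|+\|g\|^2\ge\|f\|^2-b^2.\qquad∎$$

### 3.3. Bounds for deep networks

**Proposition 5.** *Suppose that $\|e_{j,k}'\|\le A/\mu_{j,k}$ for all $j,k$, with $A\ge1$. There is an absolute constant $C$ such that, for $0<\epsilon<1$,*

$$N_2(\epsilon,B_d)\le\big(2dA\,D(\epsilon/2)/\epsilon\big)^C.$$

*Proof.* Consider first one product $\bigotimes v_j$ with $\|v_j\|=1$ and $\|v_j'\|\le\Lambda$, where $\Lambda\ge1$. We approximate it to accuracy $\delta\in(0,1)$ with size $(2d\Lambda/\delta)^C$.

Put $\eta=\delta/(8d)$. We have $|v_j|\le2\Lambda$ and $|v_j(x)-v_j(y)|\le\Lambda|x-y|^{1/2}$. So there is a step function $\tilde v_j$, with $\lceil(\Lambda/\eta)^2\rceil$ steps, such that $\eta\le|\tilde v_j|\le2\Lambda$ and $|\tilde v_j-v_j|\le2\eta$. Then

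$$\Big\|\bigotimes\tilde v_j-\bigotimes v_j\Big\|\le(1+2\eta)^d-1\le\delta/3.$$

Let $T=d\log(2\Lambda/\eta)$ and $b_j=\log|\tilde v_j|+3T\,\mathbf 1_{\{\tilde v_j<0\}}$. Define

$$F(t)=(-1)^me^{t-3Tm}\qquad\text{for }|t-3Tm|\le T,\quad m=0,\dots,d.$$

These intervals are disjoint, and $\bigotimes\tilde v_j=F(\sum_jb_j(x_j))$. By (I2), a continuous piecewise linear $\tilde F$ with $O(dT/\delta)$ pieces approximates $F$ on them with relative error $\delta/3$. Thus $\tilde F(\sum b_j)$ is within $\delta/3+4\delta/9<\delta$ of $\bigotimes v_j$.

Replace each jump of $b_j$ by a linear ramp. By dominated convergence, the error stays below $\delta$ if the ramps are short enough. The resulting function is a ReLU network whose first hidden layer computes the modified $b_j$ and whose second computes $\tilde F$. It has the stated size.

Now let $f\in B_d$. Dropping the terms with $\mu_{\mathbf k}<\epsilon/2$ costs at most $\epsilon/2$. At most $D(\epsilon/2)$ terms remain. Their coefficients are bounded by one, and their factors satisfy $\|e_{j,k_j}'\|\le2A/\epsilon$. Approximate each with $\delta=\epsilon/(2D(\epsilon/2))$ and add the networks. ∎

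The next proposition, a standard dimension argument, shows that no depth avoids a power of $D$.

**Proposition 6.** *Let all $H_j$ equal $H$. If ReLU networks of size $N$ and arbitrary depth approximate $B_d$ to accuracy $\epsilon\le1/4$, then*

$$D(4\epsilon)\le C(N+d)^3\big(d+\log(1/\epsilon)\big).$$

*Proof.* We use two published results.

- ReLU networks on a fixed graph with $W$ parameters and $U$ units have pseudodimension $O(WU)$ [1].
- A family of functions with values in $[-M,M]$ and pseudodimension $P\ge1$ that is $\eta$-separated in $L^1(\Omega)$, with $\eta\le M$, has at most $(CM/\eta)^{CP}$ members [10].

All networks of size $N$ can be realized on the complete acyclic graph, so $P\le C(N+d)^3$.

Point evaluations are bounded on $H$, so the functions in $B_d$ are bounded by $M=C^d$. The set $B_d$ contains a ball of radius $4\epsilon$ in a subspace of dimension $D=D(4\epsilon)$. By a volume comparison, it contains at least $(4/3)^D$ functions that are $3\epsilon$-separated.

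Clip their approximants to $[-M,M]$, which increases neither the error nor the pseudodimension. The clipped functions are $\epsilon$-separated in $L^2$, hence $\epsilon^2/(2M)$-separated in $L^1$. Therefore $D\le CP\log(CM/\epsilon)$. ∎

### 3.4. The separation in Korobov spaces

**Theorem 1.** *Let $2\le p\le\infty$, and let $R$ be the $L^2$ radius of $K_{d,p}$. There are constants $\theta\in(0,1)$ and $C$, depending only on $p$, such that the following hold for all $d\ge1$ and $0<\epsilon<1$. For $p=2$ one can take $\theta=29/32$.*

*(a) All $f\in K_{d,p}$ and $g\in\mathcal R_{n,\ell}$ satisfy*

$$\|f-g\|^2\ge\|f\|^2-n\binom{d+\ell}{\ell}\theta^dR^2.$$

*In particular, approximating $K_{d,p}$ to relative accuracy $\epsilon$ by sums of $n$ ridge functions requires $n\ge(1-\epsilon^2)\,\theta^{-d}/(d+1)$.*

*(b) $N_1(\epsilon,K_{d,p})\le(2^d/\epsilon)^C$.*

*(c) $N_2(\epsilon,K_{d,p})\le(2d)^{C\log(2/\epsilon)}$.*

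*Proof.* Take $H$ from Proposition 1. Then $R=s_1^d$, the radius is attained, and $K_{d,p}\subset RB_d$.

(a) The function $u\in H^1(0,1)$ has bounded variation. It vanishes at $0$, so it is not an exponential, and $\rho(u)>0$. Propositions 3 and 4 give the inequality with

$$\theta=1-c(1-\mu_2^2)\rho(u)^2<1.$$

For $p=2$, use (3.2) instead of Proposition 3. Since $\mu_2=1/4$, this gives $\theta=1-\frac{15}{16}\cdot\frac1{10}=\frac{29}{32}$. For the last assertion, take $f=Ru^{\otimes d}$.

(b) We have $K_{d,p}\subset K_{d,2}$, and the two radii differ by a factor of at most $C^d$. So it suffices to treat $p=2$. Keep the terms of the sine expansion with $\prod k_j^{-2}\ge\epsilon/2$. By (2.3) with $\tau=1$, there are at most $2(\pi^2/6)^d/\epsilon$ of them. Each is a combination of $2^d$ cosines with $|\omega|_1\le\pi d\sqrt{2/\epsilon}$. Apply (I1).

(c) Combine (2.1), (2.4) and Proposition 5. ∎

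For $p=2$, the degree of the polynomial in (c) has the right order as $\epsilon\to0$, at any depth. Indeed, $D(4\epsilon)\ge\binom dm$ for $m=\lfloor\log_4(1/(4\epsilon))\rfloor$. Proposition 6 then gives $N\ge c_\epsilon d^{(m-1)/3}-d$ for fixed $\epsilon\le1/4$ and large $d$.

The networks of [12] are sums of binary trees with $\log_2d$ levels of multiplications. Part (a) shows that this number of levels is necessary up to an additive constant.

**Corollary 1.** *Suppose that $K_{d,p}$ is approximated to relative accuracy $\epsilon<1$ by sums of $n$ binary trees with at most $L$ levels, with arbitrary linear forms at the leaves and arbitrary continuous bivariate functions at the nodes. There is $C=C(p)$ such that $L\le\log_2d-C$ implies $n\ge(1-\epsilon^2)\theta^{-d/2}$.*

*Proof.* Such sums lie in $\mathcal R_{n,\ell}$ with $\ell=2^L\le\delta d$, where $\delta=2^{-C}$. For small $\delta$ we have $\binom{d+\ell}{\ell}\le(e+e/\delta)^{\delta d}\le\theta^{-d/2}$. Apply Theorem 1(a) to $f=Ru^{\otimes d}$. ∎

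The choice of norm matters. The radius of $K_{d,\infty}$ in the maximum norm is $8^{-d}$, and the following result is proved in Appendix A.

**Proposition 7.** *For $0<\epsilon<1$, every $f\in K_{d,\infty}$ is uniformly within $\epsilon8^{-d}$ of a shallow ReLU network of size $(2d)^{C\log(2/\epsilon)}$.*

### 3.5. Classification of tensor powers

**Theorem 2.** *Let $H\ne\{0\}$ be a Hilbert space continuously embedded in $H^1(0,1)$, and let $B_d$ be the normalized unit ball of $H^{\otimes d}$.*

*(a) If $s_2=s_1$, then ReLU networks of any depth need size at least $c\,2^{d/4}-d$ to reach accuracy $1/4$.*

*(b) If $s_2<s_1$, then $N_2(\epsilon,B_d)\le(2d)^{C\log(2/\epsilon)}$ for $0<\epsilon<1$.*

*(c) If $s_2<s_1$ and $u$ is not an exponential, then there is $\theta\in(0,1)$ such that $\|f-g\|^2\ge\|f\|^2-n(d+1)\theta^d$ for all $f\in B_d$ and $g\in\mathcal R_{n,1}$.*

*(d) If $s_2<s_1$ and $u$ is an exponential, then for each fixed $\epsilon\in(0,1)$ the size $N_1(\epsilon,B_d)$ is bounded by a polynomial in $d$.*

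*Proof.* In case (a) we have $D(1)\ge2^d$, so Proposition 6 gives $2^d\le C(N+d)^4$. Part (b) follows from (2.1), (2.4) and Proposition 5. Part (c) follows from Propositions 3 and 4.

For (d), let $u$ be a multiple of $e^{zx}$. Constants may now depend on $\epsilon$. Let $P$ be the orthogonal projection onto $u$, and let $P_K$ be the one onto the span of $e^{(z+i)x}$, $0\le i\le K$.

By the Weierstrass theorem, $P_K\to\mathrm{Id}$ strongly. Since the univariate operator $S_1$ is compact, $\delta_K=\|S_1^{1/2}(\mathrm{Id}-P_K)\|\to0$. For $h\perp u$ we also have $P_Kh\perp u$, and so

$$\|S_1^{1/2}h\|\le\mu_2\|P_Kh\|+\delta_K\|h-P_Kh\|.$$

Fix $\mu\in(\mu_2,1)$, and choose $K$ with $\mu_2^2/\mu^2+\delta_K^2/\epsilon^2\le1$. The Cauchy–Schwarz inequality and $S_1u=u$ give

$$S_1\le P+\mu^2(P_K-P)+\epsilon^2(\mathrm{Id}-P_K).$$

Choose $m$ with $\mu^m\le\epsilon$. Let $\Pi$ be the sum of the tensor products that have at most $m$ factors $P_K-P$ and all other factors $P$. Taking the tensor power of the last inequality shows that $\langle Sg,g\rangle\le\epsilon^2\|g\|^2$ on the kernel of $\Pi$. Hence $\|f-\Pi f\|\le\epsilon$ for $f\in B_d$.

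Complete $u$ to an orthonormal basis of the range of $P_K$. Then $\Pi f$ is a combination of $O(d^m)$ products of basis functions, with coefficients bounded by one. Each product is a combination, with $O(1)$ terms and $O(1)$ coefficients, of functions

$$u^{\otimes d}(x)\,e^{\mathbf i\cdot x},\qquad \mathbf i\in\{0,\dots,K\}^d\text{ with at most }m\text{ nonzero entries}.$$

Such a function has norm $O(1)$ and is a multiple of $e^{w\cdot x}$ with $|w|_1=O(d)$. By (I2), $O(d/\delta)$ units approximate it with error $O(\delta)$. Taking $\delta$ to be a small multiple of $d^{-m}$ gives total error $2\epsilon$ with $O(d^{2m+1})$ units. Finally, replace $\epsilon$ by $\epsilon/2$. ∎

For example, $H^1(0,1)$ with squared norm $\|f\|^2+\|f'\|^2$ has constant $u$, and falls under (d). With the equivalent squared norm $f(0)^2+\|f'\|^2$ it falls under (c), by the computation below. Any space with $s_2<s_1$ whose members all vanish at an endpoint also falls under (c).

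### 3.6. Weighted Sobolev spaces

In the unweighted case the degree of the polynomial in $d$ grows as $\epsilon\to0$. With weights, two hidden layers can be polynomial in both $d$ and $1/\epsilon$ while one hidden layer still fails. We consider the anchored spaces of quasi-Monte Carlo theory [17].

**Theorem 3.** *Let $\alpha>0$ and $\gamma_j=j^{-\alpha}$. Let $H_j$ be $H^1(0,1)$ with squared norm $f(0)^2+\gamma_j^{-1}\|f'\|^2$, and let $0<\epsilon<1$.*

*(a) For every $\alpha$, $N_2(\epsilon,B_d)\le(2d/\epsilon)^C$.*

*(b) If $\alpha<1/2$, approximating $B_d$ to accuracy $\epsilon$ by sums of $n$ ridge functions requires*

$$n\ge(1-\epsilon^2)(d+1)^{-1}\exp(c\,d^{1-2\alpha}).$$

*(c) If $\alpha>1/2$, then $N_1(\epsilon,B_d)\le(2/\epsilon)^C$ for all $d$.*

*Proof.* Drop the index $j$. The reproducing kernel is $1+\gamma\min(x,y)$. Its eigenfunctions satisfy $s^2e''=-\gamma e$, $e'(1)=0$ and $e'(0)=\gamma e(0)$. So $e_k$ is proportional to $\cos(\omega_k(1-x))$ and $s_k^2=\gamma/\omega_k^2$, where the $\omega_k$ are the positive roots of $\omega\tan\omega=\gamma$. We have $\omega_1<1$, $\omega_1^2\le\gamma\le2\omega_1^2$ and $\omega_k>(k-1)\pi$. Therefore

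$$\mu_k\le\frac{\sqrt\gamma}{(k-1)\pi}\quad(k\ge2),\qquad \|e_k'\|\le\frac{\sqrt\gamma}{s_k}=\omega_k\le\frac1{\mu_k}.$$

(a) Taking $\tau=2+4/\alpha$ in (2.3) gives $D(\epsilon)\le C\epsilon^{-\tau}$. Apply Proposition 5.

(b) The function $u$ is bounded above and below by absolute positive constants, and $u'$ is uniformly bounded. Take $\psi=\sin(2\pi x)/u$. Then $\psi\in H_0^1$, $\langle u,\psi\rangle=0$ and $\|\psi'\|\le C$. The function $u'/u=\omega_1\tan(\omega_1(1-x))$ has slope at most $-\omega_1^2$, so

$$-\langle u,\psi'\rangle=\int_0^{1/2}\sin(2\pi x)\Big(\frac{u'}u(x)-\frac{u'}u\big(x+\tfrac12\big)\Big)dx\ge\frac{\omega_1^2}{2\pi}.$$

Thus $\rho(u_j)\ge c\gamma_j$, and also $\mu_{j,2}\le1/\pi$. Propositions 3 and 4, applied to $f=\bigotimes u_j$, give

$$\epsilon^2\ge1-n(d+1)\exp\Big(-c\sum_{j\le d}\gamma_j^2\Big).$$

The sum is at least $d^{1-2\alpha}$.

(c) Choose $\kappa\in(0,1)$ with $\alpha(2-\kappa)>1$. Write $h=h_0+\sum_{k\ge1}h_k\sqrt2\cos(\pi kx)$, and put $Z^2=\sum_{k\ge1}h_k^2/(\pi k)^2$. The quadratic form of the kernel is

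$$h_0^2+\gamma\int_0^1\Big(\int_x^1h\Big)^2dx\le h_0^2+\gamma\Big(\frac{|h_0|}{\sqrt3}+Z\Big)^2\le\Big(1+\frac\gamma3+\gamma^{2-\kappa}\Big)h_0^2+\frac43\gamma^\kappa Z^2.$$

Testing with $h=1$ shows that $s_1^2\ge1+\gamma/3$. Hence

$$\langle S_jh,h\rangle\le(1+\gamma_j^{2-\kappa})\Big(h_0^2+\gamma_j^\kappa\sum_{k\ge1}\frac{h_k^2}{(2k)^2}\Big).$$

The product $\prod_j(1+\gamma_j^{2-\kappa})$ converges. So $S$ is dominated by $C$ times the operator that is diagonal in the tensor cosine basis with entries $\tilde\mu_{\mathbf k}^2$, where

$$\tilde\mu_{\mathbf k}=\prod_{j:\,k_j\ge1}\frac{\gamma_j^{\kappa/2}}{2k_j}.$$

Keeping the indices with $\tilde\mu_{\mathbf k}\ge c\epsilon$ therefore costs at most $\epsilon/2$. The count (2.3), with $\tau=2+4/(\alpha\kappa)$, shows that there are at most $C\epsilon^{-\tau}$ such indices.

Each of them satisfies $\prod_{k_j\ge1}2k_j\le C/\epsilon$. Its basis function is thus a combination of at most $C/\epsilon$ cosines with $|\omega|_1\le C/\epsilon$. Apply (I1). ∎

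## 4. Discussion

Theorem 1 supplies the shallow lower bound requested in [12], in the regime of growing dimension and fixed relative $L^2$ accuracy. Theorem 2 identifies its cause. Tensor product structure makes the product $u^{\otimes d}$ the dominant member of the class, and two hidden layers compute products cheaply. One hidden layer can do so only when that product is itself a ridge function $Ce^{z(x_1+\cdots+x_d)}$. Zero boundary values exclude this case.

The normalization can be absorbed into the domain. On $[0,\pi]^d$ with the uniform probability measure, the unit ball of $X^{2,2}$ has radius exactly one, and Theorem 1 becomes a statement about absolute error. The norm cannot be changed so freely: by Proposition 7, there is no exponential separation for $X^{2,\infty}$ in the maximum norm, which is the norm used in [12].

Our upper bounds count units. They do not limit the magnitude of the weights, and they do not address training.

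Several questions remain. We have not treated errors in $L^q$ for $q\ne2,\infty$, or the borderline $\alpha=1/2$ in Theorem 3. We also do not know the exact exponential rate, even for $\prod_j\sin\pi x_j$. By (3.2), fixed relative accuracy requires $(10/9)^{d-o(d)}$ ridge functions, while $2^{d-1}$ represent this product exactly.

## References

[1] P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, *Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks*, J. Mach. Learn. Res., 20 (2019).

[2] A. R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inform. Theory, 39 (1993).

[3] M. Blanchard and M. A. Bennouna, *Shallow and deep networks are near-optimal approximators of Korobov functions*, ICLR, 2022.

[4] C. Bortolotto, F. Ganacim and R. I. Oliveira, *Depth separation for neural networks under Gaussian measure*, arXiv:2610.28800.

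[5] H.-J. Bungartz and M. Griebel, *Sparse grids*, Acta Numer., 13 (2004).

[6] A. Daniely, *Depth separation for neural networks*, COLT, 2017.

[7] *Depth separation and sharp approximation bounds under product distributions*, preprint, arXiv:2612.41251.

[8] R. Eldan and O. Shamir, *The power of depth for feedforward neural networks*, COLT, 2016.

[9] M. Gnewuch and H. Woźniakowski, *Quasi-polynomial tractability*, J. Complexity, 27 (2011).

[10] D. Haussler, *Decision theoretic generalizations of the PAC model for neural net and other learning applications*, Inform. and Comput., 100 (1992).

[11] Y. Liu, T. Mao and D.-X. Zhou, *Approximation of functions from Korobov spaces by shallow neural networks*, Inform. Sci., 670 (2024).

[12] H. Montanelli and Q. Du, *New error bounds for deep ReLU networks using sparse grids*, SIAM J. Math. Data Sci., 1 (2019); arXiv:1712.08688.

[13] N. Nisan and A. Wigderson, *Lower bounds on arithmetic circuits via partial derivatives*, Comput. Complexity, 6 (1997).

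[14] E. Novak and H. Woźniakowski, *Tractability of Multivariate Problems, Volume I*, EMS, 2008.

[15] I. Safran, D. Reichman and P. Valiant, *Depth separations in neural networks: separating the dimension from the accuracy*, arXiv:2402.07248.

[16] I. Shapira, *Expressivity of shallow and deep neural networks for polynomial approximation*, arXiv:2303.03544.

[17] I. H. Sloan and H. Woźniakowski, *When are quasi-Monte Carlo algorithms efficient for high dimensional integrals?*, J. Complexity, 14 (1998).

[18] L. Venturi, S. Jelassi, T. Ozuch and J. Bruna, *Depth separation beyond radial functions*, J. Mach. Learn. Res., 23 (2022).

[19] Y. Yang and J. Fan, *Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks*, arXiv:2605.31152.

[20] Y. Yang and Y. Lu, *Near-optimal deep neural network approximation for Korobov functions with respect to $L^p$ and $H^1$ norms*, Neural Networks, 180 (2024).

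## Appendix A. Proof of Proposition 7

We reduce $f$ to a trigonometric sum whose coefficients have a controlled $\ell^1$ norm, and then sample from it as in [2]. A related result for the single function $\prod x_j$ is given in [16].

Write $f=G^{\otimes d}h$ with $|h|\le1$. Let $w(y)=8G(1/2,y)=4\min(y,1-y)$, which is a probability density, and put $\Psi_x(y)=8G(x,y)/w(y)$. If $Y_1,\dots,Y_d$ are independent with density $w$, then

$$8^df(x)=\mathbb E\Big[h(Y)\prod_j\Psi_{x_j}(Y_j)\Big].$$

*Step 1: truncation.* For $x\in[0,1]$ put $t=(2x-1)^2$. The function $\Psi_x$ takes values between $2x$ and $2(1-x)$, so $(\Psi_x-1)^2\le t$. Its mean is $4x(1-x)=1-t$, and so its variance is at most $t(1-t)$. We also have

$$0\le1-t-\sin\pi x\le t/4,$$

which follows from the elementary bounds $1-\pi^2t/8\le\sin\pi x\le4x(1-x)$.

For complex $\zeta$, let $Z_x=\sin\pi x+\zeta(\Psi_x-\sin\pi x)$. When $|\zeta|=5/4$,

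$$\mathbb E|Z_x|^2\le\Big(1-\frac{15t}{16}\Big)^2+\frac{25}{16}t(1-t)=1-\frac{5t}{16}-\frac{175t^2}{256}\le1.$$

By independence and Cauchy–Schwarz, the polynomial $\zeta\mapsto\mathbb E[h(Y)\prod_jZ_{x_j}(Y_j)]$ is bounded by one on this circle. Its value at $\zeta=1$ is $8^df(x)$. By Cauchy's estimates, its terms of degree above $m$ contribute at most $4(4/5)^m$ there. For some $m=O(\log(2/\epsilon))$, the function $8^df$ is therefore uniformly within $\epsilon$ of

$$F(x)=\sum_{|J|\le m}\int_\Omega h(y)\prod_{j\in J}\big(8G(x_j,y_j)-w(y_j)\sin\pi x_j\big)\prod_{j\notin J}w(y_j)\sin\pi x_j\,dy.$$

*Step 2: frequencies.* The sine series of $G$ gives

$$8G(x,y)-w(y)\sin\pi x=\sum_{k\ge1}b_k(y)\sin\pi kx,\qquad |b_k(y)|\le Ck^{-2}.$$

So $F$ is a series of products of sines whose coefficients have absolute sum at most $A=(Cd)^m$. The terms with some index above $K$ have absolute sum at most $mA/K$. Discard them, with $K=\lceil mA/\epsilon\rceil$, at the cost of another $\epsilon$.

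What remains equals $A\,\mathbb E X(x)$, where the random function $X$ is either zero or of the form $\pm\cos(\omega\cdot x+b)$ with $|\omega|_1\le\pi dK$.

*Step 3: sampling.* Take $A$ times the average of $M$ independent copies of $X$. This function and its mean are $\pi dKA$-Lipschitz with respect to $|x|_\infty$. A grid of spacing at most $\epsilon/(\pi dKA)$ can be chosen with at most $(CdKA/\epsilon)^d$ points. By Hoeffding's inequality and a union bound, for

$$M=\big\lceil CA^2\epsilon^{-2}d\log(CdKA/\epsilon)\big\rceil$$

some realization is within $\epsilon$ of its mean on the grid. It is then within $3\epsilon$ of its mean everywhere.

Finally, (I1) converts this realization into a shallow ReLU network with a further error $\epsilon$. The numbers $A$, $K$ and $M$ are all at most $(2d)^{C\log(2/\epsilon)}$, so the size is bounded by an expression of the same form. The total error is $6\epsilon$, and replacing $\epsilon$ by $\epsilon/6$ gives the result. ∎
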